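# How many harmonics does a Toeplitz Block Lyapunov inequality need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-dimensional Toeplitz Block LMIs are solved by keeping $q$ harmonics of the unknown and a section of order $m$ of the inequality. We study how small these orders can be for the Lyapunov inequality of $\dot x=A(\omega t)x$ as $\omega\to0$. If $A$ is piecewise continuous and its frozen spectral abscissa $\alpha$ has negative mean, then $(\kappa(\alpha)+o(1))/\omega$ harmonics suffice in any state dimension. The constant $\kappa$ solves an extremal problem for the Hilbert transform. It is exact when the frozen eigenvalues share their real part, and we compute it for sinusoidal and pulse-width modulation. It also gives the order at which truncation stops accepting an unstable banded scalar system. Without the condition on $\alpha$, a fixed decay rate still guarantees $q=O(1/\omega)$ for analytic $A$. However, a uniformly stable three-state system with square-wave entries needs $e^{\pi/\omega}$ harmonics, up to a polynomial factor. Exponential growth persists at every finite order of smoothness.

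## I. Introduction

Harmonic modeling turns a linear time periodic (LTP) system into a time-invariant system of infinite dimension. Its stability and performance conditions become Toeplitz Block LMIs (TBLMIs). Vernerey, Riedinger and Daafouz [1] reduce these to finite LMIs by banding the entries at order $p$, banding the unknown at order $q$, and truncating the inequality at order $m$. Their method builds on [3], is extended in [2] and is implemented in [4]. Its guarantee is that sufficiently large orders exist.

This paper shows how far that guarantee can be improved for the basic TBLMI, the Lyapunov inequality. We consider long periods, where many harmonics are needed. For $\dot x=(-a_0+a_1\cos\omega t)x$ with $0<a_0<a_1$, a solution with $q$ harmonics exists only if
$$(q\omega/2)^{2/3}+a_0^{2/3}\ge a_1^{2/3},$$
and this threshold is asymptotically exact. It is an instance of a general linear law, which holds when the frozen dynamics are stable on average. Outside that class, we exhibit a system with two modes and three states whose Floquet exponents have real part at most $-1/2$ for all $\omega\le1$. Every banded solution of its Lyapunov inequality has $q\ge e^{\pi/\omega}/60-1/3$. These bounds concern the solutions themselves, so they apply to any algorithm that returns one.

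We are not aware of such bounds in the literature. Density of polynomial solutions of strictly feasible time-varying LMIs is proved in [5]. The lower bounds of [6], [7] concern the complexity of Lyapunov functions in the state variable, under arbitrary switching. Stability of slow systems under an averaged condition on the frozen spectrum is classical [8]. Several of our tools are borrowed. The discretization of zero distributions and the one-arc ansatz come from weighted potential theory [9], [10]. The harmonic measure argument is a standard one for conjugate functions [11]. Lemma 1 rests on a classical endpoint inequality for exponential sums (see [12]), which we reprove.

Section II collects preliminaries and Section III defines the minimal orders. Section IV contains the results and their proofs, and Section V evaluates them on examples.

**Notations:** $A'$ is the transpose of $A$, $Id$ is the identity and $\mathsf j^2=-1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Functions of the phase $\theta=\omega t$ are $2\pi$-periodic, with derivative $\partial f$ and mean $\langle f\rangle$. On the unit circle, $z=e^{\mathsf j\theta}$. A piecewise continuous function has finitely many discontinuities per period, with one-sided limits. In Lyapunov inequalities and in Definition 2, $F<0$ means $F\le-\epsilon Id$ a.e. for some $\epsilon>0$. The letter $C$ denotes constants independent of $\omega$ and $q$.

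## II. Preliminaries

### A. Toeplitz Block operators

Let $\mathcal T(F)$ be the Toeplitz Block operator formed from the Fourier coefficients of $F$. It is $q$-banded when $F$ is a trigonometric polynomial of degree at most $q$, and we then also call $F$ $q$-banded. The truncation $\mathcal T_m(F)$ keeps the indices $-m,\dots,m$ in each block. For scalar $g$ and $h\in\mathbb C^{2m+1}$,
$$h^*\mathcal T_m(g)h=\Big\langle g\,\Big|\sum_{|k|\le m}h_ke^{\mathsf jk\theta}\Big|^2\Big\rangle.\tag{1}$$

### B. Positive banded symbols

The Fejér–Riesz theorem states that an $N$-banded scalar $f\ge0$ equals $|h(z)|^2$ for a polynomial $h$ of degree at most $N$. If $f>0$, the zeros of $h$ can be taken outside the closed unit disc.

**Lemma 1.** Let $f>0$ be $N$-banded and let $c>0$. If $\omega\partial f\le cf$ everywhere, then $\omega\partial f\ge-Ncf$ everywhere.

*Proof.* By translation it suffices to consider $\theta=0$. Write $cf-\omega\partial f=|h(z)|^2$ and set $u(t)=e^{-ct/2}h(e^{\mathsf j\omega t})$. Then $|u|^2=-\frac d{dt}\big(e^{-ct}f(\omega t)\big)$, so $\int_0^\infty|u|^2=f(0)$.

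The function $u$ belongs to the subspace of $L^2(0,\infty)$ spanned by $e^{(\mathsf jk\omega-c/2)t}$, $0\le k\le N$. Let $(v_k)$ be an orthonormal basis of this subspace. The operator $d/dt$ acts on it, and its trace has real part $-(N+1)c/2$. Hence
$$\sum_k|v_k(0)|^2=-2\,\mathrm{Re}\sum_k\int_0^\infty\dot v_k\bar v_k=(N+1)c.$$
By Cauchy–Schwarz, $cf(0)-\omega\partial f(0)=|u(0)|^2\le(N+1)cf(0)$. ∎

## III. Motivations and problem formulation

Fix a real, piecewise continuous $n\times n$ function $A$ and consider
$$\dot x=A(\omega t)x.\tag{2}$$
Set $\mathcal A=\mathcal T(A)$, $\mathcal P=\mathcal T(P)$ and $\mathcal N=Id\otimes\mathrm{diag}(\mathsf j\omega k)$. The harmonic Lyapunov inequality $(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)<0$, $\mathcal P>0$, reads
$$L(P):=\omega\partial P+A'P+PA<0,\qquad P>0,\tag{3}$$
where $P$ is real and symmetric. The truncated inequality of [1], with its Hankel corrections included, is
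$$\mathcal T_m(L(P))<0,\qquad\mathcal T_m(P)>0.\tag{4}$$

**Definition 1.** The *band order* $q^*(\omega)$ is the least $q$ for which (3) has a $q$-banded solution. For banded $A$, the *rejection order* $m^*(\omega)$ is the least $m$ for which (4) has no solution, with no restriction on the band of $P$. An order is $+\infty$ if there is no such integer.

The convergence theorem of [1] assumes that the fully banded problem is feasible. For the constraint $L(P)+Id\le0$ with banded $A$, this means exactly $q\ge q^*$. For general $A$, no computed matrix with fewer than $q^*$ harmonics satisfies the original inequality, whatever $p$ and $m$ were used. Likewise, an unstable system passes the test (4) precisely when $m<m^*$. Our problem is to determine these two orders as $\omega\to0$.

## IV. Main results

We first introduce an extremal constant and compute it in two cases. We then show that it governs both orders. Finally, we treat stable systems whose frozen dynamics need not be stable on average.

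### A. An extremal constant

**Definition 2.** Let $a$ be real and piecewise continuous. A function $G$, holomorphic near the closed unit disc, is *admissible* for $a$ if $G(0)$ is real and
$$\mathrm{Re}\,G>0,\qquad\mathrm{Im}\,G+2a<0\qquad\text{on the unit circle.}$$
We denote by $\kappa(a)$ the infimum of $G(0)$ over admissible functions.

Thus $\kappa(a)$ is the least mean of a positive function whose Hilbert transform lies below $-2a$.

This constant is finite exactly when $\langle a\rangle<0$. Necessity follows from $\langle\mathrm{Im}\,G\rangle=0$. For sufficiency, take a zero-mean trigonometric polynomial below $-2a$ as $\mathrm{Im}\,G$, and take $G(0)$ large.

By definition, $\kappa$ is translation invariant, positively homogeneous and subadditive. The function $s\mapsto\kappa(a+s)$ is therefore convex, and so
$$\lim_{s\to0}\kappa(a+s)=\kappa(a)\qquad\text{if }\langle a\rangle<0.\tag{5}$$

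**Theorem 1.**

1) If $a=-a_0+a_1\cos\theta$ with $0<a_0<a_1$, then
$$\kappa(a)=2\big(a_1^{2/3}-a_0^{2/3}\big)^{3/2}.\tag{6}$$

2) Let $a=a_+$ on an arc $E$ of length $2\pi d$ and $a=-a_-$ elsewhere, where $a_\pm>0$ and $0<d<d_c:=a_-/(a_++a_-)$. Then
$$\kappa(a)=\frac{2(a_++a_-)}\pi\,\log\frac{\sin\frac\pi2(d_c+d)}{\sin\frac\pi2(d_c-d)}.\tag{7}$$

*Proof.* 1) Define $\psi\in(0,\pi/2)$ by $\cos^3\psi=a_0/a_1$. The right side of (6) is then $2a_1\sin^3\psi$. Put
$$\Phi(z)=e^{\mathsf j\psi}\Big(\frac{1-ze^{-3\mathsf j\psi}}{1-ze^{\mathsf j\psi}}\Big)^{1/2}=e^{\mathsf j\psi}+\mathsf jz\sin2\psi+O(z^2).$$
On the circle, $\Phi^2=\sin\frac{\theta-3\psi}2/\sin\frac{\theta+\psi}2$. So $\Phi^2$ is a Möbius map onto the upper half-plane, and $\Phi$ maps the disc into the first quadrant. Its boundary values are imaginary on the arc $I=(-\psi,3\psi)$ and real on the complementary arc.

For admissible $G$ and $r<1$, the mean value property gives
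$$G(0)\cos\psi=\langle\mathrm{Re}[G(z)\Phi(rz)]\rangle\ge2\langle a\,\mathrm{Im}\,\Phi(rz)\rangle=ra_1\sin2\psi-2a_0\sin\psi.$$
Letting $r\to1$ yields $G(0)\ge2a_1\sin^3\psi$.

For the converse, let $R=2a_1(\cos2\psi-\cos(\theta-\psi))$. Regard $a$ and $R$ as Laurent polynomials in $z$ and set
$$G=-2\mathsf ja-\mathsf jR/\Phi.$$
The poles at $0$ cancel, and
$$G(0)=2\mathsf ja_0-\mathsf ja_1e^{-\mathsf j\psi}(2\cos2\psi+\mathsf j\sin2\psi)=2a_1\sin^3\psi.$$
Since $R$ vanishes at both ends of $I$, the function $G$ is continuous on the closed disc. On $I$ we have $R<0$, so $G+2\mathsf ja$ is real and positive. Elsewhere $R\ge0$, so $G+2\mathsf ja$ lies on the nonpositive imaginary axis. Hence $G(rz)+\epsilon$ is admissible for $a-\epsilon$ when $r$ is close to $1$. We conclude by (5).

2) Use the coordinates
$$\xi=\frac{\pi\,\mathrm{Re}\,G}{2(a_++a_-)},\qquad\eta=\frac{\pi(2a_--\mathrm{Im}\,G)}{2(a_++a_-)}.$$
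An admissible $G$ has $\xi,\eta>0$ on the closed disc, $\eta>\pi$ on $E$, and $\eta(0)=\pi d_c$. In the half-strip $\xi>0$, $0<\eta<\pi$, the harmonic measure of the side $\eta=\pi$ is
$$V=\tfrac2\pi\arg\cosh\tfrac{\xi+\mathsf j\eta}2=\tfrac2\pi\arctan\big(\tanh\tfrac\xi2\,\tan\tfrac\eta2\big).$$
Extend $V$ by its maximal value $1$ to $\eta\ge\pi$. The extension is superharmonic on the open quadrant. Therefore
$$d\le\langle V(\xi,\eta)\rangle\le V(\xi(0),\pi d_c).$$
Solving for $\xi(0)$ gives the lower bound in (7).

For the converse, fix $d_1\in(d,d_c)$. Let $G$ map the disc conformally onto $\{\mathrm{Re}\,G>0,\ -2a_+<\mathrm{Im}\,G<2a_-\}$, with $G(0)$ equal to the right side of (7) at $d_1$. By the formula for $V$, the side $\mathrm{Im}\,G=-2a_+$ corresponds to an arc of length $2\pi d_1$. Rotate the disc so that the interior of this arc contains $\bar E$. Then $G(rz)$ is admissible for $a-\epsilon$ when $r$ is close to $1$. Let $d_1\to d$ and use (5). ∎

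### B. Sharp band and truncation orders

**Lemma 2.** Let $a$ be real and piecewise continuous.

1) If $f>0$ is $N$-banded and $\omega\partial f/f+2a<0$, then $\omega N\ge\kappa(a)$.

2) If $\kappa(a)<k$, there is $\eta>0$ such that, for all small $\omega$, some trigonometric polynomial $f>0$ of degree at most $k/\omega$ satisfies $\omega\partial f/f+2a\le-\eta$.

*Proof.* Both parts use the identity $\partial\log|\zeta-z|^2=\mathrm{Im}\frac{\zeta+z}{\zeta-z}$.

1) Up to a constant factor, $f=\prod_i|\zeta_i-z|^2$, with at most $N$ factors and $|\zeta_i|>1$. For each $\epsilon>0$, the function $G=\epsilon+\omega\sum_i\frac{\zeta_i+z}{\zeta_i-z}$ is admissible, and $G(0)\le\epsilon+\omega N$.

2) Choose an admissible $G$ with $G(0)<k$. Choose $r<1$ and $\eta>0$ such that $\mathrm{Im}\,G(rz)+2a\le-2\eta$. The Schwarz formula reads
$$G(rz)=\int_{|\zeta|=1}\frac{\zeta+rz}{\zeta-rz}\,d\mu(\zeta),$$
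where $\mu$ has the positive density $\mathrm{Re}\,G/2\pi$ and total mass $G(0)$.

Cut the circle into $\lfloor G(0)/\omega\rfloor$ arcs of mass $\omega$ and a remainder of smaller mass. These arcs have length $O(\omega)$. Pick a point $\zeta_i$ in each arc of mass $\omega$ and put $f=\prod_i|\zeta_i-rz|^2$. Then $\omega\partial f/f$ is a Riemann sum for $\mathrm{Im}\,G(rz)$, with a uniform error $O(\omega)$. ∎

Let $\alpha(\theta)$ be the largest real part of an eigenvalue of $A(\theta)$, and let $\sigma=\frac1n\mathrm{tr}A$.

**Theorem 2.** Let $A$ be piecewise continuous.

1) For every $\omega>0$, $\ \omega q^*(\omega)\ge\kappa(\sigma)$.

2) If $\langle\alpha\rangle<0$, then $\limsup_{\omega\to0}\omega q^*(\omega)\le\kappa(\alpha)$.

In particular, if $\langle\alpha\rangle<0$ and the eigenvalues of each $A(\theta)$ share their real part, then $\omega q^*(\omega)\to\kappa(\alpha)$.

*Proof.* 1) If $P$ is a $q$-banded solution, then $f=\det P$ is $nq$-banded and
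$$\omega\partial f/f+2\,\mathrm{tr}A=\mathrm{tr}\big(P^{-1}L(P)\big)<0.\tag{8}$$
Lemma 2 gives $\omega nq\ge\kappa(n\sigma)=n\kappa(\sigma)$.

2) Fix $\epsilon>0$ with $\langle\alpha\rangle+2\epsilon<0$. At each phase, let $S_0$ solve
$$A'S_0+S_0A-2(\alpha+\epsilon)S_0=-Id.$$
This solution is positive definite and depends continuously on the matrix $A(\theta)$. So $S_0$ is piecewise continuous, and $S_0^{\pm1}$ are bounded.

Suppose that $A$ has $J$ discontinuities, and surround them by arcs $E_1,\dots,E_J$ of length $\delta$. Interpolate $S_0$ linearly across these arcs, and approximate the result uniformly by a symmetric trigonometric polynomial $S>0$. For a close enough approximation,
$$A'S+SA\le2bS,\qquad b=\alpha+\epsilon+M\sum_i\mathbf 1_{E_i},$$
where $M>\epsilon$ does not depend on $\delta$. Subadditivity gives
$$\kappa(b)\le\kappa(\alpha+2\epsilon)+\sum_i\kappa\big(M\mathbf 1_{E_i}-\epsilon/J\big).$$
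By (7), the sum tends to zero with $\delta$. It is absent if $J=0$.

Take $k>\kappa(b)$, and let $f$ be given by Lemma 2 for $b$. For small $\omega$,
$$L(fS)\le f\,(\omega\partial S-\eta S)<0.$$
The degree of $fS$ is at most $k/\omega+\deg S$, so $\limsup\omega q^*\le\kappa(b)$. Let $\delta\to0$, then $\epsilon\to0$, and use (5). ∎

**Remark 1.** The choice $A=\alpha\,Id$ shows that $\kappa(\alpha)$ is the best bound in terms of $\alpha$, in every dimension. Other systems can be cheaper. Take $a$ as in (7) with $2d<d_c$, and $A=\mathrm{diag}(a(\theta),a(\theta-2\pi d))$. A diagonal $P$ needs only the order for duty ratio $d$, whereas $\alpha$ has duty ratio $2d$.

The next theorem concerns systems whose nonzero solutions all grow like $e^{\langle a\rangle t}$.

**Theorem 3.** Let $A=a\,Id+\Omega$ be banded, with $\Omega'=-\Omega$ and $\langle a\rangle>0$. Then $2\omega m^*(\omega)\ge\kappa(-a)$ for every $\omega>0$, and $2\omega m^*(\omega)\to\kappa(-a)$ as $\omega\to0$.

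*Proof.* Suppose that (4) is infeasible, so that no $P=f\,Id$ solves it. As $f$ ranges over real trigonometric polynomials, the pairs $(-\mathcal T_m(\omega\partial f+2af),\mathcal T_m(f))$ form a subspace. This subspace misses the open cone of positive definite pairs, so it is orthogonal to a nonzero positive semidefinite pair.

By (1), there are $2m$-banded functions $u,v\ge0$, not both zero, such that
$$\langle u(\omega\partial f+2af)\rangle=\langle vf\rangle\quad\text{for all }f.\tag{9}$$
Equivalently, $v=2au-\omega\partial u$. In particular $u\not\equiv0$ and $\omega\partial u\le2au$. By Gronwall's inequality and periodicity, $u$ cannot vanish. Lemma 2 gives $2m\omega\ge\kappa(-a-\epsilon)$ for every $\epsilon>0$, and (5) proves the lower bound.

Conversely, let $k>\kappa(-a)$. For small $\omega$, Lemma 2 gives $u>0$ of degree at most $k/\omega$ with $v:=2au-\omega\partial u>0$. Let $2m\ge k/\omega+\deg a$. By Fejér–Riesz, both $u$ and $v$ are squared moduli of the form appearing in (1).

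If $P$ solved (4), then $f=\mathrm{tr}P$ would satisfy $\mathcal T_m(f)>0$ and $\mathcal T_m(\omega\partial f+2af)<0$. The two sides of (9) would have opposite signs, which is impossible. ∎

### C. Exponential band orders

A stable system need not satisfy $\langle\alpha\rangle<0$. In that case a second obstruction can dominate. A banded $P$ is differentiable at a switching instant, so one derivative must serve both modes.

**Theorem 4.** Let $A$ be piecewise continuous, with jump $\Delta=A(\theta_0^+)-A(\theta_0^-)$ at $\theta_0$. Let $\Psi$ be the monodromy matrix of (2) from phase $\theta_0$, and let $c=\operatorname{ess\,sup}(-2\,\mathrm{tr}A)$. If (3) has a $q$-banded solution, then
$$c^2(nq+1)^2\ge\mathrm{tr}(\Delta^2)+|\mathrm{tr}(\Psi\Delta^2)|.\tag{10}$$

*Proof.* Put $f=\det P$ and $R=-P^{-1/2}L(P)P^{-1/2}>0$. By (8), $\omega\partial f<cf$. This forces $c>0$, since $\partial f$ vanishes somewhere. Lemma 1 and (8) give
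$$\|R\|_F\le\mathrm{tr}R=-2\,\mathrm{tr}A-\omega\partial f/f\le\beta:=c(nq+1).\tag{11}$$

Let $W=P(\theta_0)^{1/2}$ and $D=W\Delta W^{-1}$. The one-sided limits of $R$ at $\theta_0$ satisfy $R_--R_+=D+D'$ and $\mathrm{tr}(R_-R_+)\ge0$. Hence
$$2\|D\|_F^2+2\,\mathrm{tr}(\Delta^2)=\|D+D'\|_F^2\le2\beta^2.\tag{12}$$
Since $x'Px$ decreases along solutions, $\|W\Psi W^{-1}\|\le1$. Therefore
$$|\mathrm{tr}(\Psi\Delta^2)|=|\mathrm{tr}(W\Psi W^{-1}D^2)|\le\|D\|_F^2.\tag{13}$$
Combining (12) and (13) proves (10). ∎

The next lemma provides upper bounds for switched systems. Let $A=A_i$ on consecutive arcs $(\theta_{i-1},\theta_i)$, with cyclic indices, and put $\tau_i=(\theta_i-\theta_{i-1})/\omega$.

**Lemma 3.** Suppose that for small $\omega$ there are real matrices $W_i$ and a number $\Lambda$ with $\|W_i^{\pm1}\|\le e^{C/\omega}$, $1\le\Lambda\le e^{C/\omega}$, and
$$\|W_iA_iW_i^{-1}\|\le\Lambda,\quad\|W_iA_{i+1}W_i^{-1}\|\le\Lambda,\quad\|W_ie^{A_i\tau_i}W_{i-1}^{-1}\|\le e^{-6}.$$
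Then $q^*(\omega)=O(\Lambda/\omega^2)$.

*Proof.* Put $t_i=\theta_i/\omega$, $\delta=1/\Lambda$ and $T=2\pi/\omega$. We build a $T$-periodic function $Y$ and then smooth it. On $|t-t_i|\le\delta$, set
$$Y(t)=e^{-3\Lambda(t-t_i)}W_i'W_i.$$
On $(t_{i-1}+\delta,t_i-\delta)$, with $s=t_i-\delta-t$, set
$$Y(t)=e^{s/T}e^{A_i's}\,Y(t_i-\delta)\,e^{A_is}.$$

The only discontinuities are at the points $t_{i-1}+\delta$. There the left limit is $e^{-3}W_{i-1}'W_{i-1}$. Since $\|W_ie^{-2\delta A_i}W_i^{-1}\|\le e^2$, the right limit is at most $e^{1+3+4-12}W_{i-1}'W_{i-1}$. So all jumps of $Y$ are negative semidefinite.

Moreover, for almost all $t,s$ with $|t-s|\le\delta$,
$$\dot Y(s)+A(\omega t)'Y(s)+Y(s)A(\omega t)\le-Y(s)/T.\tag{14}$$
Finally, $\|Y^{\pm1}\|$ and $\|\dot Y\|$ are at most $e^{C/\omega}$.

Let $M=\lceil4\pi\Lambda/\omega\rceil$. Let $K$ be the $T$-periodic kernel of unit mass proportional to
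$$\Big(\frac{\sin(M\omega t/2)}{M\sin(\omega t/2)}\Big)^{2r}.$$
The quotient is at least $1/2$ for $|\omega t|\le\pi/M$. Its modulus is at most $1/4$ for $\delta\le|t|\le T/2$. Thus the mass $\eta$ of $K$ outside $[-\delta,\delta]$ is at most $M4^{-r}$.

The convolution $P=K*Y$ is positive definite and $rM$-banded. The sign of the jumps gives $\dot P\le K*\dot Y$. By (14),
$$L(P)\le\big(-(1-\eta)e^{-C/\omega}+\eta e^{C/\omega}\big)Id.$$
This is negative for some $r=O(1/\omega)$. ∎

**Theorem 5.** Suppose that for all small $\omega$ the Floquet exponents of (2) have real part at most $-\gamma$, where $\gamma>0$ is fixed.

1) If $A$ is real analytic, in particular if it is banded, then $q^*(\omega)=O(1/\omega)$.

2) If $A$ is piecewise constant, then $q^*(\omega)\le e^{C/\omega}$ for small $\omega$.

*Proof.* For small $\omega$, a monodromy matrix $\Gamma$ of $A+\frac\gamma2Id$ has spectral radius at most $1/4$ and norm at most $e^{C/\omega}$. Cauchy's formula on $|z|=1/2$ and Cramer's rule give $\|\Gamma^k\|\le2^{-k}e^{C/\omega}$.

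Let $\Xi_\theta(t)$ be the transition matrix of (2) from phase $\theta$, and put $S(\theta)=\int_0^\infty e^{\gamma t}\,\Xi_\theta'\Xi_\theta\,dt$. Then
$$L(S)+\gamma S=-Id,\qquad C^{-1}Id\le S\le e^{C/\omega}Id.$$

1) This linear differential equation extends $S$ holomorphically to a fixed strip $|\mathrm{Im}\,\theta|\le h$. There $\|S\|\le e^{C/\omega}$ by Gronwall's inequality. The $k$th Fourier coefficient of $S$ is thus at most $e^{C/\omega-h|k|}$. A partial sum of order $O(1/\omega)$ is therefore within $o(1)$ of $S$ in the $C^1$ norm, and it solves (3).

2) Take $W_i=S(\theta_i)^{1/2}$. Then $\|W_ie^{A_i\tau_i}W_{i-1}^{-1}\|\le e^{-\gamma\tau_i/2}$, and Lemma 3 applies with $\Lambda=e^{C/\omega}$. ∎

The order in 1) is optimal by Theorems 1 and 2. To show that the order in 2) is also optimal, let $A_\square=A_1$ on $(0,\pi)$ and $A_\square=A_2$ on $(\pi,2\pi)$, where
$$A_1=\begin{pmatrix}1&0&1\\0&-3&0\\0&1&-3\end{pmatrix},\qquad A_2=\begin{pmatrix}-3&0&0\\1&-3&0\\0&0&1\end{pmatrix}.$$

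**Theorem 6.**

1) For $A=A_\square$ and $0<\omega\le1$, all Floquet exponents have real part at most $-1/2$, and
$$q^*(\omega)\ge\frac{e^{\pi/\omega}}{60}-\frac13.$$
Moreover, $q^*(\omega)=O(\omega^{-2}e^{\pi/\omega})$ as $\omega\to0$.

2) For even $k\ge2$, the function $A=\sin^k\theta\,A_\square$ is of class $C^{k-1}$. There is $\gamma_k>0$ such that, for small $\omega$, its Floquet exponents have real part at most $-\gamma_k$ and $q^*(\omega)\ge e^{\gamma_k/\omega}$.

*Proof.* 1) Put $\tau=\pi/\omega\ge\pi$, $u=e^\tau$, $v=e^{-3\tau}$ and $b=(u-v)/16-\tau v/4\in[0,u/16]$. Then
$$e^{A_1\tau}=\begin{pmatrix}u&b&\frac{u-v}4\\0&v&0\\0&\tau v&v\end{pmatrix},\qquad e^{A_2\tau}=\begin{pmatrix}v&0&0\\\tau v&v&0\\0&0&u\end{pmatrix}.$$
At phase $\pi$ we have $\Psi=e^{A_1\tau}e^{A_2\tau}$ and $\Delta=A_2-A_1$, so
$$\Psi=\begin{pmatrix}uv+\tau bv&bv&\frac{u(u-v)}4\\\tau v^2&v^2&0\\\tau^2v^2&\tau v^2&uv\end{pmatrix},\qquad\Delta^2=\begin{pmatrix}16&1&0\\-4&0&-1\\-1&-4&16\end{pmatrix}.$$

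Let $Z=\mathrm{diag}(e^{-4\tau},1,1)$. The row sums of the nonnegative matrix $Z\Psi Z^{-1}$ are at most $(\tau^2+2)e^{-2\tau}\le e^{-\tau}$. The period is $2\tau$, so the Floquet exponents have real part at most $-1/2$.

Next, $c=10$, $\mathrm{tr}(\Delta^2)=32$, and
$$\mathrm{tr}(\Psi\Delta^2)=-\tfrac14u^2+\tfrac{129}4uv+(16\tau-4)bv\le-\tfrac14e^{2\tau}+(33+\tau)e^{-2\tau}.$$
The last term is less than $32$. Hence (10) gives $10(3q+1)\ge e^\tau/2$, which is the lower bound.

For the upper bound, take $W_0=W_2=Id$ and $W_1=\mathrm{diag}(e^{-\tau}/\rho,\,1,\,\rho e^\tau)$. Both $\|W_1e^{A_1\tau}\|$ and $\|e^{A_2\tau}W_1^{-1}\|$ are at most $2/\rho+o(1)$. Also $\|W_1A_iW_1^{-1}\|=O(\rho e^\tau)$ for $i=1,2$. With $\rho=4e^6$, Lemma 3 applies with $\Lambda=O(e^\tau)$.

2) The monodromy matrix from phase $\pi$ is again $\Psi$, now with $\tau=\omega^{-1}\int_0^\pi\sin^k\theta\,d\theta$. This proves the claim about the Floquet exponents.

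Let $P$ be a $q$-banded solution and let $f=\det P$. On the whole circle, define
$$Q_i=-\omega\partial P-\sin^k\theta\,(A_i'P+PA_i),\qquad R_i=P^{-1/2}Q_iP^{-1/2}.$$
With $\beta=10(3q+1)$, (11) gives $\|R_1\|_F\le\beta$ on $[0,\pi]$ and $\|R_2\|_F\le\beta$ on $[\pi,2\pi]$. We extend the second bound slightly to the left of $\pi$.

The function $g=f^2\|R_2\|_F^2=\mathrm{tr}\big((\mathrm{adj}(P)Q_2)^2\big)$ is $N$-banded, with $N=6q+2k$. In the variable $y=\tan\frac{\theta-\pi}2$, the function $(1+y^2)^Ng$ is a polynomial of degree at most $2N$. Since $\omega\partial f\le10f$, this polynomial is bounded by $C\beta^2f(\pi)^2$ on $0\le y\le\omega/N$.

Let $\theta_*$ correspond to $y=-\omega/N^3$. Among polynomials of given degree bounded by $1$ on an interval, the Chebyshev polynomial grows fastest outside it. The bound at $\theta_*$ is thus larger by a factor of at most $T_{2N}(1+2/N^2)\le\cosh4$. Also $f(\pi)\le e^{10}f(\theta_*)$. Hence $\|R_2(\theta_*)\|_F\le C\beta$.

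At $\theta_*$, put $D=P^{1/2}\Delta P^{-1/2}$. Then $R_1-R_2=\sin^k\theta_*\,(D+D')$ and $\sin\theta_*\ge\omega/N^3$. The identity in (12) gives
$$\|D\|_F\le C\beta(N^3/\omega)^k.$$

The monodromy matrix from $\theta_*$ is $\Psi_*=e^{-sA_1}\Psi e^{sA_1}$, where $s=\omega^{-1}\int_{\theta_*}^\pi\sin^k\theta\,d\theta$ tends to zero with $\omega$, uniformly in $q$. Therefore $e^{-2\tau}\mathrm{tr}(\Psi_*\Delta^2)\to-1/4$. Applying (13) at $\theta_*$ gives
$$e^\tau\le CN^{3k+1}\omega^{-k}.$$
Since $\tau$ is proportional to $1/\omega$, the result follows. ∎

## V. Illustrative examples

The numbers below are evaluations of the bounds proved above.

Consider the oscillator with modulated damping
$$\ddot y+2(1-8\cos\omega t)\,\dot y+100\,y=0.$$
Its frozen eigenvalues are complex, with real part $-1+8\cos\theta$. Theorems 1 and 2 give $q^*\ge6\sqrt3/\omega$ for every $\omega$, with asymptotic equality. At $\omega=0.1$, at least $104$ harmonics are needed. The same argument gives the exact constant for every second-order system that is underdamped at each phase and has positive mean damping.

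The solutions of $\dot x=(1+8\cos\omega t)x$ grow like $e^t$. By Theorem 3, its truncated Lyapunov inequality at $\omega=0.1$ is nevertheless feasible for all $m\le51$.

For the square-wave system $A_\square$, Theorem 6 gives:

| $\omega$ | 0.5 | 0.25 | 0.2 | 0.1 |
|---|---|---|---|---|
| $q^*$ is at least | 9 | $4.7\cdot10^3$ | $1.1\cdot10^5$ | $7\cdot10^{11}$ |

This system has $\alpha\equiv1$ and large transients within each period. Large transients alone do not explain the table. The oscillator above also has exponentially large transients, yet its band order is linear in $1/\omega$. The cause is the product $\Psi\Delta^2$: the jump matrix links the two growing directions, which the dynamics keep apart.

## VI. Conclusion

For piecewise continuous systems whose frozen spectral abscissa has negative mean, the Lyapunov TBLMI has a solution with $(\kappa(\alpha)+o(1))/\omega$ harmonics. No smaller constant depending only on $\alpha$ is valid. Under a fixed Floquet decay rate alone, the worst-case band order is linear in the period for analytic entries and exponential for switched entries. No finite amount of smoothness restores a polynomial bound. A polynomial bound on the orders in [1] must therefore assume more than a decay rate and finite smoothness. The exact constant for a given system whose frozen eigenvalues have different real parts remains open.
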